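# Controllability of MIMO cycle networks as a function of their length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a linear node with $n$ states, connect $N$ copies of it in a directed cycle with equal weights, drive one copy, and ask how controllability depends on $N$. We show that: 1) a set of integers is the set of uncontrollable lengths of some node if and only if it is eventually periodic and closed under taking multiples; 2) for nodes with rational entries, the first uncontrollable length is $\exp((1+o(1))\sqrt{n\log n})$ in the worst case; 3) for rational nodes, controllability for *all* lengths is decidable in polynomial time, whereas uncontrollability for *one* length given in binary is NP-hard. Under a regularity condition that almost every node satisfies, we also determine the distance to uncontrollability for every $N$, up to constant factors. For almost every node, its worst-case decay exponent is $1$, $3/2$ or $2$, according to the number of inputs and the self-intersections of the eigenvalue locus.

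## 1. Introduction

A networked system is often built by repeating one component, and the number of copies may be unknown when the component is designed. One would then like to know which sizes are safe.

Wang, Chen, Wang and Tang [1] studied networks of identical multi-input/multi-output (MIMO) linear nodes. Their examples show that a directed cycle can be controllable when its nodes are not, and conversely. They also gave an exact test for a cycle of single-input/single-output nodes. Exact tests for MIMO nodes were later obtained by Hao, Duan and Chen [2] and by Xue and Roy [3]. Each of these tests concerns one network of a given size.

The dependence on size is better understood for scalar nodes. Parlangeli and Notarstefano [4] found divisibility rules for Laplacian paths and cycles, and control energy in large networks, including circulant ones, is estimated in [5]. For a MIMO node, we know of no earlier description of the uncontrollable cycle lengths, bound on the first of them, or sharp estimate of the controllability margin.

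This paper treats these questions for cycles with equal weights and one driven node. We 1) characterize the possible sets of uncontrollable lengths; 2) find the worst-case growth of the first failure for rational nodes; 3) show, again for rational nodes, that all lengths can be tested in polynomial time although testing one length in binary is NP-hard; 4) compute the order of the distance to uncontrollability for regular nodes. The last result shows that the arithmetic of $N$ matters for a set of nodes of positive measure. For these nodes every cycle is controllable, but infinitely many lengths are far closer to failure than the usual margin $1/N$.

Several ideas have precedents elsewhere. Malestein and Theran [6] use torsion points to test rigidity of a periodic framework for all periods at once. Small divisors govern the control of networks of strings [7, 8], where they come from the edge lengths. Encoding binary choices by roots of unity of distinct prime orders is due to Plaisted [9].

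Section 2 gives the model, two lemmas and examples. Section 3 contains the main results, and Section 4 concludes.

## 2. Preliminaries and the cycle network

### 2.1 Preliminaries

Let $\Omega_N$ be the set of $N$th roots of unity, and $\deg\xi$ the degree of an algebraic number over $\mathbb Q$. A root of unity of order $d$ has degree $\varphi(d)\ge\sqrt{d/2}$. A *torsion point* of $(\mathbb C^*)^k$ is a point whose coordinates are roots of unity. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. We use the following published results.

**(F1)** (Laurent [10].) Each irreducible component of the Zariski closure of a set of torsion points in $(\mathbb C^*)^k$ has the form $\omega\mathbb T$. Here $\omega$ is a torsion point and $\mathbb T\cong(\mathbb C^*)^l$ is an algebraic subgroup, $l\ge0$.

**(F2)** (Beukers and Smyth [11].) Let $0\ne f\in\mathbb C[x,y]$ have degree at most $D$ in each variable. Suppose that, as a Laurent polynomial, $f$ has no factor $x^iy^j-\omega$ with $(i,j)\in\mathbb Z^2\setminus\{0\}$ and $\omega$ a root of unity. Then $f$ vanishes at no more than $22D^2$ torsion points.

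**(F3)** (Landau [12]; Levitt and Nicolas [13].) The largest order of a permutation of $n$ points, and the largest finite order of an element of $GL_n(\mathbb Z)$, are both $\exp((1+o(1))\sqrt{n\log n})$.

**(F4)** (Baker's theorem; see [14].) If $z$ is algebraic and $|z|=1$, there are $c,\gamma>0$ such that $|z^N-1|\ge cN^{-\gamma}$ whenever $z^N\neq1$.

### 2.2 The cycle network model

A *node* consists of real matrices $A$, $B$, $H$, $C$ of sizes $n\times n$, $n\times p$, $n\times m$, $m\times n$. It is *rational* if all their entries are. Put
$$G=HC,\qquad P(s,z)=\det(sI-A-zG).$$
The cycle of length $N$ is
$$\dot x_i=Ax_i+Gx_{i-1}+\delta_iBu,\qquad i=1,\dots,N,$$
where $x_0=x_N$, $\delta_1=1$, and $\delta_i=0$ for $i>1$. A common edge weight is absorbed into $H$, and $N=1$ means a self-loop. The system matrices are
$$\Phi_N=I_N\otimes A+L_N\otimes G,\qquad \Psi_N=e_1\otimes B,$$
with $L_N$ the cyclic shift. Define
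$$\mathcal F=\{N\ge1:(\Phi_N,\Psi_N)\text{ is uncontrollable}\},\qquad
d_N=\min_{s\in\mathbb C}\sigma_{\min}[\,sI-\Phi_N,\ \Psi_N\,].$$
By [15], $d_N$ is the spectral-norm distance to the nearest uncontrollable complex pair.

Call a nonempty set of distinct numbers $z_1,\dots,z_k\in\mathbb C$ *dependent* (at $s\in\mathbb C$) if there are nonzero rows $w_j$ with
$$w_j(A+z_jG)=sw_j,\qquad \sum_j w_jB=0 .$$
Every dependent set contains one with $k\le n+1$. The following form of the Popov–Belevitch–Hautus (PBH) test is known; compare [2] and [3, Lemma 2].

**Lemma 2.1.** *Let $L$ be a complex matrix with distinct eigenvalues and $(L,e_1)$ controllable. Then $(I\otimes A+L\otimes G,\ e_1\otimes B)$ is uncontrollable if and only if the spectrum of $L$ contains a dependent set. In particular, $N\in\mathcal F$ if and only if $\Omega_N$ contains a dependent set.*

*Proof.* The left eigenvectors $v_z$ of $L$ form a basis and can be scaled so that $v_ze_1=1$. Write a row as $\sum_z v_z\otimes w_z$. The PBH equations become $w_z(sI-A-zG)=0$ for all $z$, together with $\sum_z w_zB=0$. ∎

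The next lemma is used to construct nodes.

**Lemma 2.2.** *Let $T(s)=(\operatorname{diag}(s^{\nu_1},\dots,s^{\nu_m})-T_0)T_1$, where $\nu_j\ge1$, the matrices $T_0,T_1$ are rational, and $T_1$ is invertible. Let $K=\{\zeta\in\mathbb C^{1\times m}:\zeta B_0=0\}$ with $B_0$ rational. There is a rational node with $n=\sum\nu_j$ such that*
$$N\in\mathcal F\iff \zeta T(s)^N=\zeta\ \text{ for some } s\in\mathbb C,\ 0\ne\zeta\in K. \tag{1}$$
*For this node $(A,HC)$ is controllable and $(A,C)$ is observable. If $\zeta T(s)\neq0$ for all $s$ and all nonzero $\zeta\in K$, then $(A,B)$ is controllable.*

*Proof.* Index the entries of a row $\alpha$ by $(j,l)$, with $0\le l<\nu_j$. Define $H$ by $(\alpha H)_j=\alpha^{j,0}$. Define $S$ by $(\alpha S)^{j,l}=\alpha^{j,l+1}$, with $\alpha^{j,\nu_j}=0$. Let $\zeta C_0$ have entry $\zeta_j$ in position $(j,\nu_j-1)$ and zeros elsewhere. Set
$$A=S+HT_0C_0,\qquad C=T_1^{-1}C_0,\qquad B=HB_0 .$$
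The triple $(S,H,C_0)$ consists of chains of integrators, so it is controllable and observable. Output feedback preserves both properties, and $C$ has full row rank. This proves the claims on $(A,HC)$ and $(A,C)$.

Put $\zeta=\alpha H$ and $\zeta'=\alpha'H$. Comparing entries shows that $\alpha(sI-A)=\alpha'G$ is equivalent to
$$\alpha^{j,l}=s^l\zeta_j,\qquad \zeta'=\zeta T(s).$$
The PBH equations of the cycle are $\alpha_i(sI-A)=\alpha_{i+1}G$, with indices modulo $N$, and $\alpha_1B=0$. This gives (1). Taking $\alpha'=0$ gives the last claim. ∎

### 2.3 Two counter-intuitive examples

**Example 2.1.** Consider the oscillator
$$A=\begin{bmatrix}0&\sin\theta\\-\sin\theta&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad H=C=I_2,\qquad 0<\theta<\pi/2 .$$
The eigenvalues of $A+zG$ are $z\pm i\sin\theta$. The dependent sets on the unit circle are $\{e^{i\theta},e^{-i\theta}\}$ and $\{-e^{i\theta},-e^{-i\theta}\}$. For $\sin\theta=1/2$, the cycle is uncontrollable exactly when $12\mid N$. For $\sin\theta=3/5$, every cycle is controllable, because $(4+3i)/5$ is not a root of unity.

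**Example 2.2.** Let $\Pi$ be an $l\times l$ permutation matrix of order $d$, and let $v=(1,2,\dots,l)$. Summing entries shows that
$$s^Nv\Pi^N=v\iff s^N=1\text{ and }d\mid N. \tag{2}$$
Apply Lemma 2.2 with $T(s)=s\Pi\oplus(2-s)$ and $K=\mathbb C\,(v,1)$. By (2), and by taking $s=1$, the set $\mathcal F$ consists of the multiples of $d$. The node has $l+1$ states and $(A,B)$ is controllable.

If $\Pi$ has cycles of lengths $2,3,5,7,11,13$, we obtain a node with $42$ states. Its cycles are controllable for all $N<30030$ and fail at $N=30030$.

## 3. Main results

### 3.1 The set of uncontrollable lengths

**Theorem 3.1.** *A set of positive integers equals $\mathcal F$ for some node if and only if it is eventually periodic and closed under taking multiples. The node can then be chosen rational, with $(A,B)$ and $(A,HC)$ controllable and $(A,C)$ observable.*

*Proof. Necessity.* Closure under multiples follows from Lemma 2.1.

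For $k\le n+1$, let $Z_k\subset(\mathbb C^*)^k$ consist of the tuples that list a dependent set. It is constructible by Chevalley's theorem. By (F1), the closure of its torsion points has finitely many components $Y=\omega\mathbb T$. The constructible set $Z_k\cap Y$ is dense in $Y$. Hence it contains all points of $Y$ where some nonzero Laurent polynomial $f_Y$, in the $l$ coordinates of $\mathbb T$, does not vanish.

Let $d_Y$ be the order of $\omega$ modulo $\mathbb T$. If $Y$ meets $\Omega_N^k$, then $d_Y\mid N$. Conversely, if $d_Y\mid N$, then $\omega^N=t^{-N}$ for some $t\in\mathbb T$. So $Y\cap\Omega_N^k$ is a grid with $N$ values in each of the $l$ coordinates. For large $N$, the polynomial $f_Y$ cannot vanish on the whole grid. Thus a sufficiently large $N$ lies in $\mathcal F$ exactly when one of the finitely many $d_Y$ divides it.

*Sufficiency.* Let $\mathcal S$ be closed under multiples and have period $q$ beyond $N_0$. Suppose $N\in\mathcal S$ and $d=\gcd(N,q)$. The large multiples of $N$ meet every residue class modulo $q$ that is divisible by $d$. So $\mathcal S$ contains all multiples of $d$ beyond $N_0$. With $M=N_0!$, it follows that $\mathcal S$ is a finite union of sets of two kinds:

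- $\{N: d\mid N,\ N\nmid M\}$, with $d$ as above;
- $\{N:d\mid N\}$, with $d\in\mathcal S$ and $d\mid M$.

A direct sum of nodes, with separate inputs, has the union of their sets $\mathcal F$. Example 2.2 realizes the second kind, and $T(s)=s$, $K=0$ realizes the empty set.

For the first kind, take $\Pi$ and $v$ as in Example 2.2 and put
$$T(s)=s\Pi\oplus\begin{bmatrix}s&1\\0&s^{M+1}\end{bmatrix},\qquad K=\mathbb C\,(v,1,0).$$
By (2), the equation in (1) says that $d\mid N$, $s^N=1$ and $\sum_{j=0}^{N-1}s^{Mj}=0$. Given $s^N=1$, the sum vanishes exactly when $s^M\ne1$. Such an $s$ exists exactly when $N\nmid M$. The remaining properties follow from Lemma 2.2. ∎

### 3.2 The first uncontrollable length

With $\theta=2\pi/q$ for large $q$, Example 2.1 shows that the first failure of a real node cannot be bounded in terms of $n$. For rational nodes it can. The key is to replace any dependent set of roots of unity by one of small degree.

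**Lemma 3.1.** *Let the node be rational and $\mathcal F\ne\emptyset$. Then either $n+1\in\mathcal F$, or some set of roots of unity is dependent at a number $s$ with $\deg s\le22n^9$ and $P(s,\cdot)\not\equiv0$.*

*Proof.* Suppose $P(s,\cdot)\equiv0$ for some $s$. Choose a left $s$-eigenvector of $A+zG$ for each $z\in\Omega_{n+1}$. These rows are linearly dependent, so $n+1\in\mathcal F$. Assume from now on that there is no such $s$.

The polynomial
$$R(x,y)=\det\big((A+xG)\otimes I-I\otimes(A+yG)\big)\in\mathbb Q[x,y]$$
vanishes exactly when $A+xG$ and $A+yG$ share an eigenvalue. It has degree at most $n^2$ in each variable. By our assumption it is nonzero and has no nonconstant factor in one variable only.

Let $U$ be the product of the distinct irreducible factors of $R$ of the forms $y^j-\omega x^i$ and $x^iy^j-\omega$, where $i,j\ge1$ and $\omega$ is a root of unity. One of them is $y-x$. Let $R_0$ be what remains of $R$ after all powers of these factors are removed. By Galois invariance, $U$ and $R_0$ have rational coefficients. By (F2), $R_0$ has at most $22n^4$ torsion zeros. Galois conjugation permutes them, so their coordinates have degree at most $22n^4$.

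Regard $U$ as a polynomial in $y$. Its leading coefficient is a power $x^h$. Its discriminant $\Delta(x)$ is nonzero and has degree at most $2n^4$. Let $L(x)$ be the companion matrix of $x^{-h}U(x,\cdot)$, with cyclic vector $e_1$. Consider the auxiliary network
$$\big(x^h(I\otimes A+L(x)\otimes G),\ e_1\otimes B\big). \tag{3}$$
It has at most $n^3$ states, and its entries lie in $\mathbb Q[x]$ and have degree at most $n^2$. So the maximal minors of its controllability matrix have degree at most $n^8$.

Take a dependent set $\{z_1,\dots,z_k\}$ of roots of unity, and suppose that $\deg z_1>22n^8$. Then $R(z_1,z_j)=0$ and $R_0(z_1,z_j)\neq0$, so every $z_j$ is a root of $U(z_1,\cdot)$. Also $\Delta(z_1)\ne0$. By Lemma 2.1, all the maximal minors vanish at $z_1$. Their degrees are smaller than $\deg z_1$, so they vanish identically. Thus (3) is uncontrollable for every $x$.

Choose $x_0\in\Omega_{2n^4+1}$ with $\Delta(x_0)\ne0$. By Lemma 2.1, the roots of $U(x_0,\cdot)$ contain a dependent set. These roots are roots of unity, by the form of the factors of $U$, and they have degree at most $2n^6$.

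Hence there is always a dependent set of roots of unity with $\deg z_1\le22n^8$. Its number $s$ is an eigenvalue of $A+z_1G$, so $\deg s\le22n^9$. ∎

**Theorem 3.2.** *Let $F(n)$ be the supremum of $\min\mathcal F$ over all rational nodes with $n$ states and $\mathcal F\ne\emptyset$. Then $F(n)$ is finite, and*
$$\log F(n)\sim\sqrt{n\log n}\qquad(n\to\infty).$$

*Proof.* The lower bound follows from Example 2.2 and (F3).

For the upper bound, we may assume that Lemma 3.1 gives a dependent set at $s$. Put $E=\mathbb Q(s)$ and $D=\deg s\le22n^9$. The least common multiple $N$ of the orders of the elements of this set lies in $\mathcal F$.

Choose representatives $z_1,\dots,z_t$ of these elements up to conjugacy over $E$. They are roots of the nonzero polynomial $P(s,\cdot)\in E[z]$, so $\sum_j[E(z_j):E]\le n$. Conjugates have equal orders. We can therefore write $N=q_1\cdots q_t$ with the $q_j$ pairwise coprime and $q_j$ dividing the order of $z_j$.

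Let $f_j=[E(\Omega_{q_j}):E]$. Then $\sum_j f_j\le n$, and $\varphi(q_j)=h_jf_j$ for a positive integer $h_j$. Moreover,
$$\prod_jh_jf_j=\varphi(N)\le[E(\Omega_N):\mathbb Q]\le D\prod_jf_j .$$
Hence $\prod_j h_j\le D$, and at most $\log_2D$ indices have $h_j>1$. The product $N'$ of the corresponding $q_j$ satisfies $\varphi(N')\le Dn^{\log_2D}$. So $\log N'=O(\log^2n)$.

The other indices satisfy $\sum\varphi(q_j)\le n$. The direct sum of the companion matrices of their cyclotomic polynomials, padded by an identity, lies in $GL_n(\mathbb Z)$ and has order $N/N'$. Now (F3) gives the bound. ∎

**Remark 3.1.** The bound does not depend on the size of the entries. Its superpolynomial growth is a MIMO effect. Indeed, let $m=1$, so that $P$ has degree at most one in $z$. Unless $n+1\in\mathcal F$, every dependent set is then a single $z$ with $(A+zG,B)$ uncontrollable. The controllability minors of this pair have degree at most $n^2$ in $z$. So a rational node with $m=1$ that fails at all fails at some $N\le2n^4$.

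**Theorem 3.3.** *For rational nodes, the following hold.*

1. *Whether the cycles of all lengths are controllable can be decided in time polynomial in the bit size of the node.*
2. *Given a node and an integer $N$ in binary, it is NP-hard to decide whether the cycle of length $N$ is uncontrollable.*

*Proof.* 1. The roots of unity given by Lemma 3.1 are roots of $P(s,\cdot)$, so they have degree at most $22n^{10}$. Their orders are therefore at most $M=10^3n^{20}$, and also $n+1\le M$.

Let $L$ be the companion matrix of the product of all cyclotomic polynomials of order at most $M$. By Lemmas 2.1 and 3.1,
$$\mathcal F=\emptyset\iff(I\otimes A+L\otimes G,\ e_1\otimes B)\text{ is controllable}.$$
The matrix $L$ has size at most $M^2$ and integer entries of modulus at most $2^{M^2}$. So this one rank test takes polynomial time.

2. We reduce from SUBSET SUM: given positive integers $t_1,\dots,t_k,t$, does some subfamily of the $t_j$ sum to $t$? Let $q_1,\dots,q_k$ be the first $k$ primes and $N$ their product. For a prime $q$, define a matrix $S_q(s)$ by
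$$(\xi_1,\dots,\xi_q)S_q(s)=(s\,\xi_qL_q,\ \xi_1,\dots,\xi_{q-1}),\qquad \xi_i\in\mathbb C^{1\times q}.$$
Then $S_q(s)^q=s\,(I_q\otimes L_q)$. Put
$$T(s)=s\cdot\big(1\oplus S_{q_1}(s)\oplus\dots\oplus S_{q_k}(s)\big).$$
Let $K$ consist of the rows $\big(c,(\xi^1,0,\dots,0),\dots,(\xi^k,0,\dots,0)\big)$ in which each $\xi^j$ has first entry $c$ and
$$\sum_jt_j\operatorname{mean}(\xi^j)=tc. \tag{4}$$
Lemma 2.2 applies with all $\nu_j\le2$ and $T_1$ a permutation matrix. It produces a node in polynomial time. The equation in (1) reads
$$s^Nc=c,\qquad s^{N+N/q_j}\,\xi^jL_{q_j}^{N/q_j}=\xi^j\quad(1\le j\le k).$$

Since $q_j\nmid N/q_j$, the matrix $L_{q_j}^{N/q_j}$ has simple spectrum $\Omega_{q_j}$ and the same eigenvectors as $L_{q_j}$. So every solution has $\xi^j=c\,(1,\omega_j,\dots,\omega_j^{q_j-1})$ with $\omega_j\in\Omega_{q_j}$. A nonzero solution has $c\ne0$, and (4) becomes $\sum_{j:\omega_j=1}t_j=t$.

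Conversely, suppose $\sum_{j\in J}t_j=t$. Take $c=1$ and $s=\prod_{j\notin J}e^{2\pi i/q_j}$. Then $s^N=1$, and $s^{N/q_j}\in\Omega_{q_j}$ equals $1$ exactly when $j\in J$. The eigenvectors $\xi^j$ for the eigenvalues $s^{-N/q_j}$, with first entry $1$, give a solution. ∎

### 3.3 The distance to uncontrollability

In this subsection, implied constants depend on the node but not on $N$. Let
$$\Sigma=\{(s,z):P(s,z)=0,\ |z|=1\}.$$
Its projection to the $s$-plane is the *eigenvalue locus*. For $a=(s_a,z_a)\in\Sigma$, let $w_a$ be a unit left $s_a$-eigenvector of $A+z_aG$, and put $b_a=w_aB$. A *crossing* is a value of $s$ shared by distinct points of $\Sigma$. Call the node *regular* if:

- **(R1)** the partial derivatives $P_s$ and $P_z$ have no zeros on $\Sigma$;
- **(R2)** $b_a\ne0$ for all $a\in\Sigma$;
- **(R3)** whenever $a\ne a'$ and $s_a=s_{a'}$, the ratio $\tau_a/\tau_{a'}$ is not real, where $\tau=-izP_z/P_s$ is the derivative of $s$ with respect to $\arg z$.

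By (R1), $\Sigma$ is covered by finitely many open arcs parametrized by $z$. On each arc, $|s_a-s_{a'}|\asymp|z_a-z_{a'}|$ and $w_a$ can be chosen Lipschitz. The pairs in (R3) are isolated and stay away from the diagonal, so there are finitely many of them.

A *resonance* is a set $J\subset\Sigma$ of points with a common $s$ whose rows $b_a$ are linearly dependent. By (R2), $|J|\ge2$. Define
$$\rho_N=\min\Big\{1,\ \min_{J}\ \max_{a\in J}|z_a^N-1|\Big\},$$
where $J$ runs over the resonances. If there are none, $\rho_N=1$.

**Theorem 3.4.** *For every regular node, $d_N\asymp\rho_N/N$ for all $N\ge1$.*

*Proof.* Let $\Sigma_N=\{a\in\Sigma:z_a^N=1\}$. The matrix $L_N$ has orthonormal left eigenvectors $v_z$ with $v_ze_1=N^{-1/2}$. By (R1), $A+zG$ has simple eigenvalues for $|z|=1$. By compactness, its bases of unit eigenvectors are uniformly well conditioned. Expanding rows as $\sum_{a\in\Sigma_N}c_a\,v_{z_a}\otimes w_a$ gives
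$$d_N\asymp\min_{s,\ \|c\|=1}Q,\qquad Q^2=\sum_a|s-s_a|^2|c_a|^2+\frac1N\Big\|\sum_ac_ab_a\Big\|^2 .$$
The description by arcs also gives, uniformly in $s$ and $r$,
$$\#\{a\in\Sigma_N:|s_a-s|\le r\}=O(1+Nr). \tag{5}$$

*Upper bound.* Let $N$ be large. Take $p+1$ consecutive points of $\Sigma_N$ on one arc. Their rows $b_a$ are dependent, and their values $s_a$ lie within $O(1/N)$ of each other. Hence $d_N=O(1/N)$.

Next take a resonance $J$, a unit relation $\sum_{a\in J}c_ab_a=0$, and $\varepsilon=\max_{a\in J}|z_a^N-1|$. Moving each $a\in J$ through an angle $O(\varepsilon/N)$ gives distinct points of $\Sigma_N$. This changes $s_a$ and $b_a$ by $O(\varepsilon/N)$, so $d_N=O(\varepsilon/N)$.

The finitely many small $N$ are absorbed into the constant, since $\rho_N=0$ implies $d_N=0$ by Lemma 2.1.

*Lower bound.* We claim that there is $\eta\in(0,1)$ with the following property. For all $N$ and $s$, the set $\Lambda=\{a\in\Sigma_N:|s_a-s|<\eta\rho_N/N\}$ satisfies
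$$\Big\|\sum_{a\in\Lambda}c_ab_a\Big\|\ge\eta\|c_\Lambda\|\quad\text{for all }c, \tag{6}$$
where $c_\Lambda$ is the restriction of $c$ to $\Lambda$.

Otherwise, take counterexamples with $\eta\to0$ and $\|c_\Lambda\|=1$. Each has $\Lambda\ne\emptyset$ and hence $\rho_N>0$. By (5), $|\Lambda|$ is bounded. Along a subsequence $|\Lambda|$ is constant, each point $a\in\Lambda$ converges to some $a^*\in\Sigma$, and $w_a$ and $c_a$ converge.

The limits $a^*$ have a common $s$. They are distinct, because distinct points of $\Sigma_N$ on one arc have $s$-values at least a constant times $1/N$ apart. So they form a resonance.

Take distinct $a,a'\in\Lambda$, with angular displacements $t,t'$ from their limits. Then
$$s_a-s_{a'}=t\,\tau_{a^*}-t'\,\tau_{a'^*}+O(t^2+t'^2).$$
By (R3), $|t|=O(|s_a-s_{a'}|)=O(\eta\rho_N/N)$. Since $z_a^N=1$, every point of the resonance satisfies $|z_{a^*}^N-1|=O(\eta\rho_N)$. For small $\eta$, this contradicts the definition of $\rho_N$. The claim follows.

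Now suppose $\rho_N>0$, and put $r=\eta\rho_N/N\le1/N$. Summing (5) over dyadic annuli gives
$$\sum_{a\notin\Lambda}|s-s_a|^{-2}=O(r^{-2}+N/r)=O(r^{-2}).$$
By the Cauchy–Schwarz inequality, $\sum_{a\notin\Lambda}|c_a|=O(Q/r)$. Then (6) yields
$$\eta\|c_\Lambda\|\le\sqrt N\,Q+O(Q/r)=O(Q/r).$$
Therefore $1=\|c\|=O(Q/r)$, which is the lower bound. ∎

**Corollary 3.1.** *For a regular rational node there are $c,\gamma>0$ such that $d_N\ge cN^{-\gamma}$ for all $N\notin\mathcal F$.*

*Proof.* The points of $\Sigma$ over crossings form a finite semialgebraic set defined over $\mathbb Q$. Their coordinates are therefore algebraic. Apply (F4) and Theorem 3.4. ∎

**Example 3.1.** The oscillator of Example 2.1 is regular, since $P=(s-z)^2+\sin^2\theta$ and $\tau=iz$. Hence
$$d_N\asymp N^{-1}\min_{\pm}\big|(\pm e^{i\theta})^N-1\big| .$$
For $\sin\theta=3/5$, the margin has order $1/N$ for infinitely many lengths and is $O(1/N^2)$ for infinitely many others. If $\theta/\pi$ is a Liouville number, all cycles are controllable but $d_N$ has no polynomial lower bound. So Corollary 3.1 does not extend to all real nodes.

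For typical nodes, only three decay rates occur.

**Theorem 3.5.** *Fix $1\le m\le n$ and $p\ge1$. Lebesgue almost every node is regular, has $\mathcal F=\emptyset$, and satisfies the following.*

1. *If $m=1$, or $p\ge2$, or there is no crossing, then $d_N\asymp1/N$.*
2. *Otherwise, put $\kappa=2$ if some crossing is real and $\kappa=3/2$ if none is. Then $d_N=O(N^{-\kappa})$ along an infinite sequence of lengths. For each $\varepsilon>0$ there is $c>0$ with $d_N\ge cN^{-\kappa-\varepsilon}$ for all $N$.*

*Proof. Step 1: (R1) and (R2) hold almost everywhere.* Consider three polynomials in $z$: the resultants $\operatorname{Res}_s(P,P_s)$ and $\operatorname{Res}_s(P,P_z)$, and the controllability determinant of $A+zG$ with the first column of $B$. They are nonzero at $z=0$ when $A$ is diagonal with distinct entries and all entries of $B,H,C$ are $1$. So for almost every node they have finitely many zeros.

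Replacing $H$ by $\beta H$, with $\beta>0$, divides these zeros by $\beta$. They then avoid the unit circle for all but finitely many $\beta$. Polar coordinates in $H$ prove the assertion.

Under (R1), each $P(s,\cdot)$ is a nonzero polynomial of degree at most $m$. If $m=1$, there is no crossing and Theorem 3.4 finishes the proof. Assume $m\ge2$.

*Step 2: reduction to polynomials.* Let $\mathcal P$ be the affine space of real polynomials $s^n+\sum c_{ij}s^iz^j$, where $i<n$, $j\le m$ and $i+j\le n$. We show that null subsets of $\mathcal P$ have null preimages under $(A,H,C)\mapsto P$. This map is polynomial, so it suffices to find one point where its derivative is surjective.

Let $A$ have ones on the superdiagonal and zeros elsewhere. Let $G=\operatorname{diag}(g_k)$, with $g_k=k$ for $k\le m$ and $g_k=0$ otherwise. Put $\ell_k=s-g_kz$. For $i\ge j$,
$$\partial P/\partial A_{ij}=-\prod_{k<j}\ell_k\prod_{k>i}\ell_k .$$
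For each degree $h<n$, this gives the forms
$$f_r=\prod_{k\le r}\ell_k\prod_{k>n-h+r}\ell_k,\qquad 0\le r\le\min(h,m).$$
They are independent: for $r<\min(h,m)$, all later forms vanish on the line $\ell_{r+1}=0$ and $f_r$ does not. In degree $n$, the $m$ forms $\partial P/\partial g_k=-z\prod_{j\ne k}\ell_j$, for $k\le m$, are independent. In every degree the number of forms equals the number of free coefficients. So the derivative is surjective.

*Step 3: crossings of a typical polynomial.* For $k=1,2$, let $\mathcal N_k$ be the set of $k$-tuples on the unit circle for which
$$\inf_{N\ge1}N^{1/k+\varepsilon}\max_j|z_j^N-1|=0\quad\text{for some }\varepsilon>0 .$$
It is null by the Borel–Cantelli lemma. We consider only polynomials satisfying (R1). We use the fact that a smooth map between manifolds of equal dimension sends null sets to null sets.

Suppose $s$ is not real and $z_1,\dots,z_k$ are distinct roots of $P(s,\cdot)$ on the unit circle. By interpolation, the $2k$ coefficients $c_{0j},c_{1j}$ with $j<k$ are smooth functions of the other coefficients and of $(s,z_1,\dots,z_k)$. The latter tuple has $k+2$ real parameters. So the polynomials admitting $k=3$ form a null set.

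For $k=2$, this is a parametrization of polynomials by a manifold of dimension $\dim\mathcal P$. Almost every $P$ avoids the image of $\{(z_1,z_2)\in\mathcal N_2\}$. By Sard's theorem, almost every $P$ is also a regular value. Differentiating the equations $P(s,z_j)=0$ shows that, at a regular value, the map
$$(\sigma,t_1,t_2)\mapsto(\sigma-t_1\tau_1,\ \sigma-t_2\tau_2)$$
is injective on $\mathbb C\times\mathbb R^2$, where $\tau_j=\tau_{(s,z_j)}$. This is (R3) at the crossing.

Suppose next that $s$ is real. Let $P(s,\cdot)$ have $k\ge2$ roots on the unit circle, among which are $l$ non-real conjugate pairs. These roots determine the $k$ coefficients $c_{0j}$ with $j<k$ in terms of the other coefficients and $l+1$ real parameters. Outside a null set we therefore have $2l\le k\le l+1$. This forces $k=2$, with non-real roots $z,\bar z$.

In that case the dimensions are again equal, so we may assume $z\notin\mathcal N_1$. The two tangents are $\tau$ and $-\bar\tau$, and (R3) says that $\tau^2$ is not real. Add $(\sigma-s)(t_0+t_1\zeta)$ to $P(\sigma,\zeta)$, with $t_0,t_1$ real. This preserves $P$ and $P_z$ at $(s,z)$, and moves $P_s$ over all of $\mathbb C$. So the parameters with $\tau^2$ real form a null set, and so does their image in $\mathcal P$.

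*Step 4: conclusion.* Almost every node is now regular, with exactly two points $a,a'$ over each crossing. The rows $w_a,w_{a'}$ are independent, since otherwise $w_aG=0$ and $P(s_a,\cdot)\equiv0$. If $p\ge2$, then for almost every $B$ the rows $b_a,b_{a'}$ are independent at each of the finitely many crossings. Hence $\rho_N=1$, as is also the case when there is no crossing.

If $p=1$, every crossing gives a resonance. A real crossing contributes the term $|z^N-1|$ to $\rho_N$, with $z\notin\mathcal N_1$. A non-real crossing contributes $\max_j|z_j^N-1|$, with $(z_1,z_2)\notin\mathcal N_2$. Theorem 3.4 gives the lower bounds, and in particular $\mathcal F=\emptyset$.

Finally, by Dirichlet's theorem, any $k$ points of the unit circle satisfy $\max_j|z_j^N-1|\le2\pi N^{-1/k}$ for infinitely many $N$. This gives the upper bounds. ∎

**Remark 3.2.** Each of the exponents $1$, $3/2$, $2$ occurs with positive measure already for $n=m=2$ and $p=1$. Take $H=C=I$. The locus is then a pair of unit circles centered at the eigenvalues of $A$.

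- Eigenvalues $\pm2$ give no crossing.
- Eigenvalues $\pm1/2$ give two non-real crossings.
- Eigenvalues $\pm i/2$ give two real crossings.

These configurations persist under small changes of the node, because the crossings are transversal. The real crossings stay real by conjugation symmetry.

## 4. Conclusions

We have described how controllability depends on length for an equally weighted directed cycle with one driven MIMO node. The uncontrollable lengths form an eventually periodic set closed under multiples, and they obey no other restriction. For rational nodes, the first failure can be superpolynomially late, yet one auxiliary network of polynomial size detects whether it occurs. The exponent in that size has not been optimized, and the test is not proposed as a practical algorithm.

For regular nodes, the margin at all lengths is determined, up to constants, by finitely many crossings of the eigenvalue locus. With one input, a designer should avoid the lengths $N$ for which the values $z_a^N$ at a crossing are all close to $1$. For almost every node, a second input at the driven node removes this effect.

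The margin studied here allows arbitrary complex perturbations of the network matrices. Margins for non-regular nodes, and for perturbations that preserve the network structure, are not determined by these results.
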